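# High-Accuracy Critical Points of Log-Sum, Geman and Laplace Total Variation Denoising Are CLS-Complete Beyond the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

After its nonconvexity is moved to the loss, a nonconvex total variation regularizer can be handled by convex proximal steps. This finds critical points at a rate of $O(1/T)$. We ask whether any method can find them in time polynomial in $\log(1/\epsilon)$. We consider anisotropic total variation denoising of two-dimensional images with the square loss and a fixed log-sum, Geman or Laplace penalty, of largest curvature $\rho$ and fixed weight $\mu$. If $8\mu\rho\le 1$, the problem is convex and the answer is yes. For every weight with $8\mu\rho>1$, we prove that finding an $\epsilon$-critical point, with $\epsilon$ written in binary, is complete for CLS $=$ PPAD $\cap$ PLS. Hardness holds with intensities bounded by a constant that depends only on the penalty and the weight. Thus, unless all of CLS is solvable in polynomial time, no efficient deterministic method converges linearly with a polynomially bounded time constant at any such weight.

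**Keywords:** Nonconvex regularization, Total variation, Proximal algorithm, Critical point, Continuous local search

## 1. Introduction

Total variation (TV) denoising estimates an image from a noisy observation $Z$ by solving

$$\min_X\; F(X)\equiv \tfrac12\|X-Z\|^2+\mu\sum_e \kappa(|D_eX|). \tag{1}$$

Here $e$ ranges over pairs of horizontally or vertically adjacent pixels, and $D_eX$ is the difference of their values. A concave $\kappa$, such as those in Table 1, shrinks large jumps less than the convex choice $\kappa(r)=r$.

**Table 1:** Penalties covered by our results, for rational $\beta,\theta>0$.

| | $\kappa(r)$ | $\kappa_0=\kappa'(0)$ | $\rho=-\kappa''(0)$ |
|---|---|---|---|
| log-sum | $\beta\log(1+r/\theta)$ | $\beta/\theta$ | $\beta/\theta^2$ |
| Geman | $\beta r/(\theta+r)$ | $\beta/\theta$ | $2\beta/\theta^2$ |
| Laplace | $\beta(1-e^{-r/\theta})$ | $\beta/\theta$ | $\beta/\theta^2$ |

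Yao and Kwok (2016) split this regularizer into convex TV and a smooth concave remainder, which they add to the loss. Their inexact proximal algorithm then drives a squared stationarity residual to zero at a rate of $O(1/T)$. Each convex step can be solved to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$. One may hope for the same of the whole problem. The loss is perfectly conditioned, the graph is planar, all weights are equal, and any critical point is acceptable, even a saddle.

In this paper, we show that this hope ends exactly where convexity is no longer guaranteed. For each penalty in Table 1 and every fixed rational $\mu>1/(8\rho)$, computing a critical point of (1) to high accuracy is CLS-complete. It is therefore as hard as the corresponding task for a general, efficiently computable smooth function on a box.

The reduction faces two difficulties. First, the regularizer is fixed, so the whole instance must be written into $Z$. We do this through the sizes of the jumps, which set the curvature on each edge. Second, every critical point must encode a solution, so unwanted configurations cannot be excluded by giving them a large objective value. We construct a patch of pixels with a direction of zero curvature and only one critical point. Such a patch exists at every weight beyond the threshold.

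Section 2 reviews related works. Section 3 states the main result, and Section 4 presents the reduction. Section 5 concludes. All proofs are in Appendix A.

### Notation

Images are vectors indexed by pixels, and $\|\cdot\|$ is the Euclidean or operator norm. Each edge has an orientation, which we are free to choose, and $D_eX$ is the value at its head minus that at its tail. Note that $\|D\|^2\le 8$. We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$, and

$$\psi(d)=\mu\kappa(|d|),\quad \phi(r)=\mu\kappa'(r),\quad c(r)=-\mu\kappa''(r),\quad \phi_0=\mu\kappa_0,\quad c_0=\mu\rho .$$

The subdifferential is $\partial\psi(d)=\{\operatorname{sign}(d)\phi(|d|)\}$ for $d\ne0$, and $\partial\psi(0)=[-\phi_0,\phi_0]$. Constants may depend on $\kappa$ and $\mu$.

## 2. Related Works

### 2.1 Algorithms for Nonconvex TV

Yao and Kwok (2016) write $F=\bar f+\breve g$, where

$$\breve g(X)=\phi_0\|DX\|_1,\qquad \bar g(X)=\sum_e\psi(D_eX)-\breve g(X),\qquad \bar f(X)=\tfrac12\|X-Z\|^2+\bar g(X).$$

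Their iterate $X_{t+1}$ approximates $\operatorname{prox}_{\breve g/\tau}(V_t-\nabla\bar f(V_t)/\tau)$ with objective error at most $\epsilon_t$, where $V_t$ is the current or an extrapolated point. For summable errors, they show that $d_t=\|X_{t+1}-V_t\|^2$ satisfies $\min_{t\le T}d_t=O(1/T)$. Other algorithms are given by Barber and Sidky (2016) and Böhm and Wright (2021). A different approach limits the curvature of $\kappa$ so that the whole objective stays convex (Selesnick et al., 2015; Lanza et al., 2016). The easy half of our theorem rests on this known observation.

### 2.2 Lower Bounds

Global minimization is NP-hard for the Potts model (Boykov et al., 2001), for Mumford–Shah inverse problems (Alexeev and Ward, 2010), and for regression with concave penalties (Chen et al., 2017). These results do not restrict algorithms that seek only a critical point. Oracle lower bounds do concern stationarity (Carmon et al., 2020; Liu et al., 2025). However, they use a loss that is hidden from the algorithm, while (1) is fully known.

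### 2.3 Continuous Local Search (CLS)

The class CLS was introduced by Daskalakis and Papadimitriou (2011), and equals PPAD $\cap$ PLS (Fearnley et al., 2023). Under cryptographic assumptions, it contains problems with no polynomial-time algorithm (Hubáček and Yogev, 2017).

Consider minimizing $\frac12\xi^\top Q\xi+p^\top\xi$ on $[0,1]^n$, with $Q$ symmetric. A feasible $\xi$ is an *$\epsilon$-KKT point* if $(Q\xi+p)_i\le\epsilon$ whenever $\xi_i>0$, and $(Q\xi+p)_i\ge-\epsilon$ whenever $\xi_i<1$.

**Theorem 1** (Fearnley et al., 2024). *Given rational $Q$, $p$ and $\epsilon>0$ in binary, finding an $\epsilon$-KKT point is CLS-complete.*

The exact and approximate versions are equivalent: for exponentially small $\epsilon$, a linear program with the same active set yields an exact solution.

Theorem 1 is the closest earlier result and is our starting point. There, the interaction matrix is part of the input. In (1), the interactions are fixed, planar and translation invariant, and only the linear term varies. We know of no earlier hardness result for critical points of (1).

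## 3. The Limit of Shifting Nonconvexity

We fix $\kappa$ and $\mu$, and make the following assumptions. Both hold for Table 1 when $\mu$ is rational.

- **A1.** $\kappa$ is infinitely differentiable on $[0,\infty)$, with $\kappa(0)=0$, $\kappa'>0$, $\kappa''<0$, $\kappa'''>0$, and $\kappa'''(r)\to0$ as $r\to\infty$.
- **A2.** $\mu>0$, $\kappa_0$ and $\rho$ are rational. The function $\kappa$ and its first three derivatives can be evaluated to accuracy $2^{-k}$ in time polynomial in $k$ and the length of the argument.

By A1, $c(r)$ decreases strictly from $c_0$ to $0$. Hence, for $d\ne d'$, $s\in\partial\psi(d)$ and $s'\in\partial\psi(d')$,

$$(s-s')(d-d')>-c_0(d-d')^2. \tag{2}$$

An image $X$ is *$\epsilon$-critical for $Z$* if $\|X-Z+D^\top s\|\le\epsilon$ for some *forces* $s_e\in\partial\psi(D_eX)$. It is *critical* if this holds with $\epsilon=0$, which is the condition $0\in\nabla\bar f(X)+\partial\breve g(X)$. An $\epsilon$-critical point is critical for some data within distance $\epsilon$ of $Z$.

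**Theorem 2.** *Assume A1 and A2. Consider finding an $\epsilon$-critical point of (1), given a rational image $Z$ on a rectangular grid and a rational $\epsilon>0$, both in binary.*

*(i) If $8\mu\rho\le1$, this can be done in polynomial time.*

*(ii) If $8\mu\rho>1$, the problem is CLS-complete. It remains CLS-hard when $\|Z\|_\infty$ is bounded by a constant depending only on $\kappa$ and $\mu$, and the output need only be within distance $\epsilon$ of an $\epsilon$-critical point.*

This limits how far the rate in Section 2.1 can be improved, however the points $V_t$ are chosen.

**Corollary 3.** *Assume A1, A2 and $8\mu\rho>1$, and fix $\tau>0$. Suppose that, on every image of bit length $M$, a deterministic algorithm produces $V_t$ and $X_{t+1}$ in time polynomial in $M$ and $t$, with*

$$\min_{t\le T}\,(d_t+\epsilon_t)\le 2^{q(M)}\exp\big(-T^a/q(M)\big)\quad\text{for all }T,$$

*where the polynomial $q$ and $a>0$ are fixed. Then every problem in CLS is solvable in polynomial time.*

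The proximal step of the original regularizer, with stepsize $1/\tau$, is problem (1) with weight $\mu/\tau$. This gives the following.

**Corollary 4.** *Assume A1 and A2, and fix a rational $\tau>0$. Finding an $\epsilon$-critical point of the nonconvex proximal step, with $\epsilon$ in binary, takes polynomial time if $\tau\ge8\mu\rho$ and is CLS-complete otherwise.*

## 4. Encoding a Quadratic Program in an Image

Throughout this section, A1 and A2 hold and $c_0>1/8$.

### 4.1 Layouts

We design a critical point first and derive the data from it. A *layout* on a set of pixels consists of an image $X^\circ$ and forces $s^\circ_e\in\partial\psi(D_eX^\circ)$ on all edges inside the set. Then $X^\circ$ is critical for $Z^\circ=X^\circ+D^\top s^\circ$. An edge is

- *open* if $D_eX^\circ\ne0$;
- *tight* if $D_eX^\circ=0$ and $|s_e^\circ|=\phi_0$, in which case we orient it so that $s^\circ_e=\phi_0$;
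- *slack* otherwise.

A *block* is a connected component of the graph of slack edges, possibly a single pixel. On the space $\mathcal B$ of images that are constant on blocks, define

$$K(u,w)=\langle u,w\rangle-\sum_e c_e\,D_eu\,D_ew,\qquad c_e=c(|D_eX^\circ|).$$

The *margin* of the layout is the smallest of $\phi_0$, the numbers $\phi_0-|s^\circ_e|$ on slack edges, and the numbers $|D_eX^\circ|$ on open edges. Near $X^\circ$, problem (1) behaves like a quadratic program with one constraint per tight edge.

**Proposition 5.** *Let $X^\circ+u$ be critical for $Z^\circ+\zeta$, where $\|\zeta\|_1+(1+4c_0)\|u\|_1$ is less than the margin. Then $u\in\mathcal B$, and $D_eu\ge0$ on tight edges. Moreover, there are $\lambda_e\ge0$ with $\lambda_eD_eu=0$ such that*

$$K(u,w)=\langle\zeta,w\rangle+\sum_{e\text{ tight}}\lambda_eD_ew+O(\|u\|^2\|w\|)\quad\text{for all }w\in\mathcal B. \tag{3}$$

### 4.2 Cells

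Each variable of the quadratic program is stored in a copy of the following patch, which we call a *cell*.

**Proposition 6.** *There is a family of layouts on a finite set of pixels, indexed by $R>0$, in which $X^\circ=RW$ for a fixed integer image $W$ and the forces on tight and slack edges are fixed. At some $R=R^*$, the following hold.*

*(a) $X^\circ$ is the only critical point for $Z^\circ$.*

*(b) The form $K_R$ is positive semidefinite. Its kernel is spanned by a vector $v$ with no zero entry, and $\frac{d}{dR}K_R(v,v)>0$.*

*(c) On the tight edges, $D_ev$ is nonzero and takes both signs. Some $u^*\in\mathcal B$ has $D_eu^*>0$ on all tight edges.*

By (c), the line $u^*+tv$ satisfies the constraints on a bounded interval of $t$. By (b), the form is constant along this line. The interval will represent $[0,1]$.

**Corollary 7.** *There are an interval $I$ around $R^*$ and constants $\delta>0$, $C_1\ge1$ with the following property. If $R\in I$, $\|\zeta\|_\infty\le\delta$, and $X^\circ+u$ is critical for $Z^\circ+\zeta$ on the cell, then $\|u\|_\infty\le C_1\|\zeta\|_\infty$.*

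### 4.3 Buses and Crossings

Fix a small constant $\eta>0$. Choose $R_w>16\phi_0+2$ such that $c(r)+|c'(r)|\le\eta$ for $r\ge R_w-16\phi_0-2$. An edge is *weak* if $|D_eX^\circ|\ge R_w$.

Let $L$ be a large multiple of 20. Pixels are written as (column, row). We connect $n$ cells as follows.

1. **Cells.** Cell $i$ has its own parameter $R_i\in I$. One of its rightmost pixels, the *port*, is placed at $(0,iL)$. A fixed constant is added to its values to make them at least $R_w$.
2. **Buses.** Bus $i$ has value 0. It runs right from $(1,iL)$ to $(iL,iL)$, and then up to $(iL,(n+1)L)$.
3. **Hubs.** For $i<j$, buses $i$ and $j$ meet only at $(iL,jL)$. This pixel, a *hub*, is removed from both buses and given a value $H\ge R_w$. Each bus thus splits into $n$ *segments*, with between $L-1$ and $2L$ pixels each.
4. **Bridges.** Relative to this hub, pixel $(2,1)$ has value $r_{ij}$, and pixels $(2,2)$ and $(1,2)$ have value $-r_{ij}$. This *bridge* is repeated under quarter turns about the hub (Figure 1). The parameter $r_{ij}$ lies in a compact interval $J\subset(R_w,\infty)$.
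5. **Background.** The remaining pixels of a rectangle extending $L$ beyond the construction have values $\pm B$ in a checkerboard pattern.

```
. . . N . . .
. - + N - - .
. - . N . + .
W W W H E E E
. + . S . - .
. - - S + - .
. . . S . . .
```

**Figure 1:** A crossing of four segments. Signs mark the values $\pm r_{ij}$, and dots mark the background.

Edges inside a segment or a two-pixel bridge block have force 0. For large $B$, all other edges that are not inside a cell are weak. The constants are chosen in the order $I$, $\eta$, $H$, $J$, $B$, as specified in the proofs. None depends on $n$ or $L$.

The hub couples all four segments, and the bridges cancel the couplings between perpendicular ones. Cancellation around a central mediator is also the idea of the crossing gadget that Oliveira and Terhal (2008) use for quantum spin systems.

**Proposition 8.** *For all parameters $R_i\in I$ and $r_{ij}\in J$, if $X^\circ+u$ is critical for $Z^\circ+\zeta$ and $\|\zeta\|_\infty\le\min(1,\delta/2)$, then $\|u\|_\infty\le2C_1\|\zeta\|_\infty$.*

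Thus Proposition 5 describes every critical point once $\zeta$ is small.

### 4.4 Choosing the Image

Scale the quadratic program so that the entries of $Q$ and $p$ lie in $[-1,1]$. Assume $L\ge Cn^2$ for a large constant $C$, and set

$$\gamma=2^{-L/20},\qquad h=\gamma^2 .$$

The notation $O^*(\cdot)$ hides factors $L^{O(n)}$. Let $U\in\mathcal B$ equal $u^*$ on each cell and 0 elsewhere.

**Proposition 9.** *There are parameters $R_i\in I$ and $r_{ij}\in J$, a positive semidefinite form $K^\circ$ on $\mathcal B$, and a basis $v_1,\dots,v_n$ of its kernel, such that:*

*(a) $\|v_i\|=O^*(1)$, and the nonzero eigenvalues of $K^\circ$ are at least $L^{-O(n)}$.*

*(b) $v_i$ vanishes on all cells except cell $i$, on whose tight edges $|D_ev_i|$ is bounded below by a positive constant. The set of $t$ with $D_e(U+tv_i)\ge0$ on all tight edges is an interval $[\alpha_i,\alpha_i+1]$ containing 0.*

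*(c) $\|K-K^\circ\|=O^*(\gamma)$ and $K(v_i,v_j)=\gamma Q_{ij}+O^*(\gamma^2)$.*

*These objects can be computed to accuracy $2^{-k}$ in time polynomial in $k$, $L$ and the length of $Q$.*

Let $u^\circ=h(U+\sum_i\alpha_iv_i)$. Let $\hat p\in\mathcal B$ be the combination of the restrictions of the $v_i$ to their cells for which $\langle\hat p,v_i\rangle=p_i$. Define $\zeta^\circ\in\mathcal B$ by

$$\langle\zeta^\circ,w\rangle=K(u^\circ,w)-\gamma h\langle\hat p,w\rangle\quad\text{for all }w\in\mathcal B. \tag{4}$$

The input $Z$ is a rational image within distance $h^2$ of $Z^\circ+\zeta^\circ$.

**Proposition 10.** *From any image within distance $h^2$ of an $h^2$-critical point for $Z$, one can compute an $O^*(\gamma)$-KKT point of the quadratic program in polynomial time.*

## 5. Conclusion

For square-loss anisotropic TV denoising with the penalties in Table 1, computing high-accuracy critical points takes polynomial time when $8\mu\rho\le1$ and is CLS-complete otherwise. Redistributing the nonconvexity makes each proximal step tractable. Beyond the threshold, no efficient deterministic use of these steps gives a linear rate with a polynomial time constant, unless CLS is tractable.

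The hardness concerns exponentially small $\epsilon$ and intensities with polynomially many bits. It does not exclude a better polynomial rate than $O(1/T)$. The proof does not cover MCP and SCAD, whose curvature cannot be tuned continuously, or the nonconvex loss that Yao and Kwok also consider.

## Appendix A. Proofs

### A.1 Theorem 2

*Upper bounds.* The derivative of $\psi(d)-\phi_0|d|$ is nonincreasing, $c_0$-Lipschitz, and at most $\phi_0$ in modulus. Hence $\bar g$ is concave and $\nabla\bar g$ is $8c_0$-Lipschitz. The convex proximal step with $\tau=1$ is

$$P(X)=\arg\min_Y\ \tfrac12\|Y-Z\|^2+\langle\nabla\bar g(X),Y\rangle+\breve g(Y).$$

This map is $8c_0$-Lipschitz and takes values in the box $\|Y-Z\|_\infty\le8\phi_0$. Concavity of $\bar g$ and strong convexity of the step give

$$F(P(X))\le F(X)-\tfrac12\|P(X)-X\|^2. \tag{5}$$

Let $\epsilon'=\epsilon/(16c_0+1)$. Replace $\nabla\bar g(X)$ by a rational $G$ within distance $\epsilon'$. The step becomes a convex quadratic program, whose exact solution $Y$ is computable in polynomial time. It satisfies $\|Y-P(X)\|\le\epsilon'$ and is $\|\nabla\bar g(Y)-G\|$-critical. Thus $Y$ is $\epsilon$-critical if $\|P(X)-X\|\le\epsilon'$, and it suffices to find such an $X$.

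If $8c_0\le1$, then $F$ is convex. The ellipsoid method minimizes it to accuracy $\epsilon'^2/2$ in polynomial time, and (5) proves (i).

In general, $X$ is an approximate fixed point of an efficiently computable Lipschitz map of a box. Finding one is in PPAD (Etessami and Yannakakis, 2010). Moreover, if $\|P(X)-X\|>\epsilon'$, then rounding an approximation of $P(X)$ to a grid with polynomially many bits lowers $F$ by at least $\epsilon'^2/4$. Using $F$, evaluated to accuracy $\epsilon'^2/16$, as the potential gives a reduction to PLS. So the problem is in PPAD $\cap$ PLS $=$ CLS.

*Hardness.* Take a scaled instance of Theorem 1 with accuracy $\epsilon_0<1$. Choose $L$ of order $(n+\log(1/\epsilon_0))^2$, with a large enough constant that the error $2^{-L/20}L^{O(n)}$ in Proposition 10 is at most $\epsilon_0$. The image has $O(n^2L^2)$ pixels and is computable in polynomial time. Its entries are bounded by a constant, because $X^\circ$ and $s^\circ$ are bounded and $\|\zeta^\circ\|=O^*(h)$. Proposition 10 completes the reduction, with $\epsilon=h^2$. ∎

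### A.2 Corollary 3

Let $\hat X$ be the exact proximal step at $V_t$. Strong convexity gives $\|X_{t+1}-\hat X\|\le\sqrt{2\epsilon_t}$. The optimality condition shows that $\hat X$ is $(\tau+1+8c_0)\|\hat X-V_t\|$-critical. Hence some iterate among the first $\operatorname{poly}(M,\log(1/\epsilon))$ is within $\epsilon$ of an $\epsilon$-critical point. On the images of Section 4.4, decode every iterate and test the KKT conditions. This solves the problem of Theorem 1. ∎

### A.3 Proposition 5

Let $s$ be the forces at $X^\circ+u$. Subtracting the two criticality equations gives

$$u+D^\top(s-s^\circ)=\zeta. \tag{6}$$

Suppose that a slack edge has $D_eu\ne0$, or a tight edge has $D_eu<0$. On this edge, $(s_e-s_e^\circ)\operatorname{sign}(D_eu)$ is at least the margin minus $c_0|D_eu|$. On every edge it is at least $-c_0|D_eu|$, by (2).

Let $w$ be the indicator of an upper level set of $u$ that separates the ends of the offending edge. Then $D_ew=\operatorname{sign}(D_eu)$ wherever $D_ew\neq0$. Taking the inner product of (6) with $w$ bounds the margin by $\|\zeta\|_1+\|u\|_1+c_0\|Du\|_1$. Since $\|Du\|_1\le4\|u\|_1$, this is a contradiction.

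On open edges the difference keeps its sign, so $s_e-s_e^\circ=-c_eD_eu+O((D_eu)^2)$. On tight edges, put $\lambda_e=\phi(D_eu)-s_e$. This is nonnegative and vanishes when $D_eu>0$. Moreover, $s_e-s_e^\circ=-c_0D_eu-\lambda_e+O((D_eu)^2)$. Taking the inner product of (6) with $w\in\mathcal B$ gives (3). ∎

### A.4 Proposition 6

We first prove two lemmas. Color the pixels as a checkerboard, with $\chi=1$ on black and $\chi=-1$ on white. Let $E_0$ be the set of open edges. Let $E_+$ and $E_-$ be the sets of tight edges with black and white heads, respectively. Write $\Lambda(\cdot)$ for the largest Laplacian eigenvalue of a graph.

**Lemma 11.** *Suppose that all slack edges have $s^\circ_e=0$, and that $\Lambda(E_0\cup E_+)$ and $\Lambda(E_0\cup E_-)$ are at most $1/c_0$. Then $X^\circ$ is the only critical point for $Z^\circ$.*

*Proof.* Let $X^\circ+u$ be critical. By (6),

$$0=\|u\|^2+\sum_e(s_e-s_e^\circ)D_eu .$$

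Put $y=\chi u$, and write $y_e=y_k+y_l$ for $e=\{k,l\}$. Slack edges contribute nonnegative terms. So do tight edges with $D_eu\le0$, because $s_e\le\phi_0$. Applying (2) to the rest gives

$$0\ge\|y\|^2-c_0\sum_{E_0\cup E_+}(y_e)_+^2-c_0\sum_{E_0\cup E_-}(y_e)_-^2 ,$$

and the inequality is strict unless both sums vanish.

Now $(y_e)_\pm\le(y_k)_\pm+(y_l)_\pm$. On a bipartite graph, the signless Laplacian and the Laplacian have the same spectrum. The two sums are therefore at most $\|y_+\|^2/c_0$ and $\|y_-\|^2/c_0$, and the right side is nonnegative. So both sums vanish, and then $y=0$. ∎

An *arm* is a path of $\ell>c_0$ pixels with constant data $z$, joined at one end to a *root* pixel and adjacent to no other pixel of the set. Put $A=c_0\ell/(\ell-c_0)$.

**Lemma 12.** *At a critical point, let $t$ be the value of the root, and let $\pi$ be the force on the joining edge, oriented toward the root.*

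*(i) If $\ell|t-z|\le\phi_0$, the whole arm has value $t$ and $\pi=\ell(t-z)$.*

*(ii) If $\ell(t-z)>\phi_0$, then $\pi>\max\{0,\ \phi_0-A(t-z-\phi_0/\ell)\}$.*

*Proof.* By symmetry, assume $t\ge z$. Let $x_0=t,x_1,\dots,x_\ell$ be the values along the arm. Criticality says that

$$\pi_i=\sum_{j\ge i}(x_j-z)\in\partial\psi(x_{i-1}-x_i)\quad(1\le i\le\ell),\qquad \pi=\pi_1 .$$

If $x_\ell<z$, induction from the free end gives $t\le x_\ell<z$. Hence $x_\ell\ge z$. The same induction gives $t\ge x_1\ge\dots\ge x_\ell$ and $\pi_1\ge\dots\ge\pi_\ell\ge0$.

If some edge has a gap $d=x_{i-1}-x_i>0$, then $\phi_0-c_0d<\phi(d)=\pi_i\le\ell(t-z-d)$. Thus

$$(\ell-c_0)d<\ell(t-z)-\phi_0 .$$

In case (i), there is therefore no gap. In case (ii), there must be one, as $\pi\le\phi_0$. Then $\pi\ge\phi(d)>\max(0,\phi_0-c_0d)$ gives the claim. ∎

**Case 1: $1/8<c_0\le1/3$.** As $N\to\infty$, the values of $\Lambda$ for the $1\times N$, $2\times N$ and $N\times N$ grids tend to 4, 6 and 8. Take the first family whose limit exceeds $1/c_0$. Inside a large member, choose an inclusion-minimal set $\mathcal C$ of pixels whose induced graph has $\Lambda>1/c_0$. This graph is connected.

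Its diameter is at least 3. Indeed, a grid subgraph of diameter at most 2 is a star or a 4-cycle. In the three families, such a graph has $\Lambda$ at most 3, 4 and 5, respectively, and this is at most $1/c_0$.

Pick pixels $q,q'$ at distance at least 3 in $\mathcal C$. Make the edges at $q$ tight with black heads, and those at $q'$ tight with white heads. These form two vertex-disjoint stars. Let $W$ be constant on each star and otherwise take distinct values. All remaining edges are then open. The edge sets $E_0\cup E_+$ and $E_0\cup E_-$ are those of $\mathcal C\setminus\{q'\}$ and $\mathcal C\setminus\{q\}$. Minimality and Lemma 11 give (a) for every $R$.

For small $R$, the form $K_R$ has a negative eigenvalue. As $R\to\infty$, only the two stars retain curvature. Adding to either star a pixel at distance 2 from its center gives a connected proper subset of $\mathcal C$. By the Perron–Frobenius theorem, this strictly increases $\Lambda$. So each star has $\Lambda<1/c_0$, and $K_R$ is positive definite for large $R$.

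Hence $K_{R^*}$ is positive semidefinite and singular for some $R^*$. In the coordinates $\chi u$, its matrix is irreducible with nonpositive off-diagonal entries. Its kernel is therefore spanned by a vector $v$ with $\chi v>0$. Thus $D_ev$ is nonzero on all edges, positive on $E_+$, and negative on $E_-$. There is an open edge and $c'<0$, so (b) holds. The tight edges form a forest, so $u^*$ exists.

**Case 2: $c_0>1/3$.** Take a row of $m$ pixels, the *spine*. In $k$ of its columns, attach a vertical path of $\ell$ pixels above the spine and another below it, as follows.

| range | $\ell$ | columns | resulting $A$ |
|---|---|---|---|
| $1/3<c_0\le1/2$ | 1 | consecutive | $A>1/2$ |
| $1/2<c_0\le2/3$ | 1 | every second | $1<A\le\ell+1$ |
| $c_0>2/3$ | $\lceil2c_0\rceil$ | every second | $1<A\le\ell+1$ |

All these pixels have value 0, and horizontal edges have force 0. Vertical edges point upward. One with $i$ pixels on its side away from the spine has force $i\phi_0/\ell$. So exactly the vertical edges at the spine are tight. The data are $\phi_0/\ell$ on upper paths and $-\phi_0/\ell$ on lower paths.

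Choose $R_0>16\phi_0$ with $c(R_0-16\phi_0)\le1/4$, and an integer $j>1/c(R_0)$. Above $j$ further spine pixels, attach single *pendant* pixels of value $R$, adjacent to nothing else in the cell. Set $m=\lfloor2kA\rfloor+1$. The table shows that the spine has room for all attachments when $k$ is large.

The matrix of $K_R$ on the blocks other than the spine is diagonal and positive. Its Schur complement on the spine is

$$m-2kA-\frac{j\,c(R)}{1-c(R)} .$$

This is negative at $R_0$ and positive for large $R$. Let $R^*>R_0$ be its zero. The kernel vector equals 1 on the spine, $-c_0/(\ell-c_0)$ on the vertical paths, and $-c(R^*)/(1-c(R^*))$ on the pendants. Let $u^*$ be 1 on upper paths, $-1$ on lower paths, and 0 elsewhere. This proves (b) and (c).

If $c_0\le1/2$, the sets $E_0\cup E_\pm$ are matchings, with $\Lambda=2$. Lemma 11 gives (a).

If $c_0>1/2$, the vertical paths are arms. Let $X^\circ+u$ be critical. Suppose that the largest spine value is $t>0$, and consider (6) at a pixel attaining it. Horizontal edges contribute nonnegative terms, so the pixel must carry a pendant or arms.

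- Suppose that it carries a pendant. By (6), $\|u\|_\infty\le8\phi_0$, so the curvature on the pendant edge stays at most $1/4$. The change $\sigma$ in its force equals the displacement of the pendant. Hence $|\sigma|\le|t-\sigma|/4$, which gives $|\sigma|\le |t|/3$ and $t+\sigma>0$.
- Suppose that it carries arms. By Lemma 12, the lower arm contributes more than $\max(0,\phi_0-At)$. The upper arm contributes either $\ell t-\phi_0$ or a positive amount. Together with $t$, the total is positive, because $A\le\ell+1$.

Both contradict (6). The same argument applies to the smallest value, so the spine is 0. Lemma 12(i) and the pendant estimate now give $u=0$. ∎

### A.5 Corollary 7

Critical points are bounded, and the graph of $\partial\psi$ is closed. By Proposition 6(a), $u\to0$ uniformly as $(R,\zeta)\to(R^*,0)$. So Proposition 5 applies. With $w=u$, it gives $K_R(u,u)\le\|\zeta\|\|u\|+O(\|u\|^3)$.

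The cone $\{u\in\mathcal B: D_eu\ge0\text{ on tight edges}\}$ contains neither $v$ nor $-v$. By compactness, $K_R(u,u)$ is at least a positive constant times $\|u\|^2$ on this cone, for $R$ near $R^*$. Absorbing the cubic term proves the claim. ∎

### A.6 Proposition 8

By (6), $\|u\|_\infty\le8\phi_0+1$. So the force on a weak edge changes by at most $2\eta\|u\|_\infty$. Move these changes to the right side of (6). This deletes the weak edges and replaces $\zeta$ by $\zeta'$, where

$$\|\zeta'\|_\infty\le\|\zeta\|_\infty+8\eta\|u\|_\infty\le\delta$$

for small $\eta$.

If $|u|$ is largest in a cell, Corollary 7 gives $\|u\|_\infty\le C_1\|\zeta'\|_\infty$. Otherwise, the remaining edges at a maximizing pixel are slack with $s_e^\circ=0$. Their terms in (6) have the sign of $u$, except possibly on edges to other pixels with the same value of $u$. Summing (6) over all pixels of that block with this value cancels those edges and gives $\|u\|_\infty\le\|\zeta'\|_\infty$. Taking $\eta\le1/(16C_1)$ finishes the proof. ∎

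### A.7 Proposition 9

Write forms as matrices in the basis of block indicators. Call the cell blocks and the segments *main* blocks, and the others *auxiliary*. Let $S$ be the Schur complement of $K$ on the main blocks. A quantity is *negligible* if it is $O^*(\gamma^2)$.

**Step 1: Locality.** An auxiliary block $x$ has at most six edges leaving it, all weak. For $\eta\le1/24$, its diagonal entry $K_{xx}$ exceeds the sum of its off-diagonal entries by at least $1/2$.

Expand the inverse of the auxiliary submatrix in a Neumann series. Each entry of $S$ is the corresponding entry of $K$ plus a sum over walks between the two main blocks. These walks have $k\ge2$ edges and auxiliary interior blocks, and a walk has weight

$$-\prod_{\text{edges }e}(-c_e)\Big/\prod_{\text{interior blocks }x}K_{xx}.$$

The walks with $k$ edges and a given first edge have total absolute weight $O(\eta2^{-k})$. For the derivative in any parameter, the bound is $O(k\eta2^{-k})$. Such a walk covers a distance of at most $2k$. Walks with more than $L/10$ edges contribute negligibly, also to the derivatives. We draw three conclusions.

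- Off-diagonal entries of $S$ are negligible except within a cell, between a cell and the first segment of its bus, and between segments at a common crossing.
- The derivative $\partial S/\partial r_{ij}$ is negligible outside the four segments of that crossing. The derivative $\partial S/\partial R_i$ is negligible outside cell $i$ and its first segment.
- A segment with $N$ pixels has diagonal entry $N(1-O(\eta))$, which lies in $[L/2,2L]$.

**Step 2: Tuning the crossings.** A walk with $k\le L/10$ edges between two segments at a crossing stays within distance $4k$ of the hub. It has $O(k)$ possible first edges. This neighborhood is invariant under quarter turns. Summing these walks gives a common value $a(r_{ij})$ for opposite segments and a common value $b(r_{ij})$ for perpendicular segments.

As $B\to\infty$, both $c$ and $c'$ tend to 0 on background edges. By Step 1, $a$ and $b$ converge, with their first derivatives, to the values obtained by deleting the background. The convergence is uniform in $L$ and on compact sets of $r$. Eliminating the hub and one bridge gives these limits:

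$$a_\infty=-\frac{c(H)^2}{1-4c(H)},$$

$$b_\infty(r)=a_\infty+\frac{c(r)^2c(2r)}{(1-c(r)-c(2r))(2-c(r)-c(2r))-c(2r)^2}.$$

The last fraction is positive, has a negative derivative, and tends to 0. Choose $H$ so large that $b_\infty(R_w)>0$. Let $J$ be a compact interval around the zero of $b_\infty$.

For large $B$, the function $b$ has a zero $r^*$ bounded away from the endpoints of $J$. On $J$, both $|a|$ and $|b'|$ lie between positive constants. Set every $r_{ij}=r^*$ for now. Different buses then interact only negligibly.

**Step 3: Tuning the cells.** Let $S^i(R_i)$ be the submatrix of $S$ on cell $i$ and bus $i$. Here we drop the negligible entries listed in Step 1 and freeze the other cell parameters, which have a negligible effect. Its bus part is tridiagonal and diagonally dominant.

Eliminating the bus leaves the matrix $K_{R_i}$ of the isolated cell, plus a perturbation that is $O(\eta)$ together with its derivative. By Proposition 6(b), the least eigenvalue of $K_R$ is simple at $R^*$ and crosses 0 with positive slope. For small $\eta$, the same holds for the perturbed matrix at some $R_i^*$ close to $R^*$. Its kernel vector is close to $v$. The slope and the remaining eigenvalues are bounded below by positive constants.

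Extend this vector to the kernel of $S^i(R_i^*)$, and let $y_1,\dots,y_n$ be its values on the successive segments. As $B\to\infty$, the coupling between the cell and the first segment reduces to the port edge. Since $v$ is nonzero at the port, the cell contributes a term bounded away from 0 to the equation of that segment. Solving the tridiagonal equations from the far end gives $|y_1|=\Theta(1/L)$ and $|y_{k+1}/y_k|=\Theta(1/L)$. Consequently,

$$|y_k+y_{k+1}|\ge L^{-O(n)}\quad(1\le k<n). \tag{7}$$

Let $\vartheta^*$ collect the parameters $R_i^*$ and $r_{ij}=r^*$. Obtain $K^\circ$ from $K(\vartheta^*)$ by a negligible change of the entries between main blocks, so that its Schur complement is exactly $\bigoplus_iS^i(R_i^*)$. Extend the kernel vector of $S^i$ by 0 to the other main blocks, and then to the auxiliary blocks by solving their equations. Call the result $v_i$.

The form $K^\circ$ is positive semidefinite, and the $v_i$ span its kernel. The eliminations have polynomially bounded condition numbers, which gives (a). Proposition 6(c) and closeness to $v$ give (b), after rescaling each $v_i$ by a factor between two positive constants.

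**Step 4: Writing $Q$.** Let $\mathcal J$ be the derivative at $\vartheta^*$ of the map

$$\vartheta\mapsto\big(K(\vartheta)(v_i,v_j)\big)_{i\le j},$$

with the $v_i$ held fixed. Since they solve the auxiliary equations, $\partial K(v_i,v_j)=\partial S(v_i,v_j)$. Up to negligible errors, the following hold.

- $R_i$ affects only the entry $(i,i)$. By Step 3, its coefficient is at least a positive constant.
- $r_{ij}$ affects only the entries $(i,i)$, $(j,j)$ and $(i,j)$. The last coefficient is $b'(r^*)(y+y')(\tilde y+\tilde y')$, where $y,y'$ and $\tilde y,\tilde y'$ are the values of $v_i$ and $v_j$ on their segments at this crossing. By (7), its modulus is at least $L^{-O(n)}$.

Up to a negligible error, $\mathcal J$ is thus block triangular, with two diagonal matrices on its diagonal. Hence $\|\mathcal J^{-1}\|=O^*(1)$. Choose $\vartheta=\vartheta^*+\gamma\mathcal J^{-1}Q$. These parameters are admissible for $L\ge Cn^2$, and Taylor's theorem gives (c).

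Finally, $r^*$ and $R_i^*$ are found by bisection on functions whose slopes are bounded away from 0. The other steps are linear algebra with condition numbers $L^{O(n)}$. By A2, polynomially many bits and operations suffice. ∎

### A.8 Proposition 10

Let $X^\circ+u$ be the $h^2$-critical point. It is critical for $Z^\circ+\zeta$, where $\|\zeta-\zeta^\circ\|\le2h^2$. Since $\|\zeta\|=O^*(h)$, Proposition 8 gives $\|u\|=O^*(h)$. The margin is bounded below by a constant, so Proposition 5 applies. By (4) and $h=\gamma^2$,

$$K(u-u^\circ,w)+\gamma h\langle\hat p,w\rangle=\sum_e\lambda_eD_ew+O^*(\gamma^2h)\|w\|\quad(w\in\mathcal B). \tag{8}$$

As $u^\circ-hU$ lies in the kernel of $K^\circ$, Proposition 9(c) gives

$$K^\circ(u-hU,w)=\sum_e\lambda_eD_ew+O^*(\gamma h)\|w\|. \tag{9}$$

Take $w=u-hU$. The left side is nonnegative, and $\lambda_eD_eu=0$. Hence $h\sum_e\lambda_eD_eU=O^*(\gamma h^2)$. On tight edges, $D_eU$ is at least a positive constant, so $\sum_e\lambda_e=O^*(\gamma h)$. Now (9) and Proposition 9(a) show that

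$$u=u^\circ+h\sum_i\xi_iv_i+u^\perp,\qquad\|u^\perp\|=O^*(\gamma h),$$

where $u^\perp$ is orthogonal to the kernel.

On a tight edge of cell $i$, we therefore have

$$D_eu/h=D_e(U+\alpha_iv_i)+\xi_iD_ev_i+O^*(\gamma). \tag{10}$$

The left side is nonnegative. By Proposition 9(b), $\xi_i$ lies within $O^*(\gamma)$ of $[0,1]$.

Next, take $w=v_i$ in (8). Since $K(u^\perp,v_i)=(K-K^\circ)(u^\perp,v_i)=O^*(\gamma^2h)$, we obtain

$$\gamma h\big[(Q\xi+p)_i+O^*(\gamma)\big]=\sum_{e\text{ tight in cell }i}\lambda_eD_ev_i .$$

If $(Q\xi+p)_i$ exceeds the error term, some edge has $\lambda_e>0$ and $D_ev_i>0$. On this edge, $D_eu=0$ and $D_e(U+\alpha_iv_i)\ge0$. So (10) gives $\xi_i\le O^*(\gamma)$. In the opposite case, the same argument at the endpoint $\alpha_i+1$ gives $\xi_i\ge1-O^*(\gamma)$.

Thus, for $\omega=\gamma L^{C'n}$ with a suitable constant $C'$, we have $\xi\in[-\omega,1+\omega]^n$ and

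$$(Q\xi+p)_i>\omega\ \Rightarrow\ \xi_i\le\omega,\qquad (Q\xi+p)_i<-\omega\ \Rightarrow\ \xi_i\ge1-\omega .$$

The given image determines $u$ to accuracy $h^2$. Projecting $u-u^\circ$ on the kernel then recovers $\xi$ to accuracy $\omega$. Round computed coordinates that are at most $2\omega$ to 0, and those that are at least $1-2\omega$ to 1. The result differs from $\xi$ by at most $3\omega$ in each coordinate, so it is a $(3n+1)\omega$-KKT point. ∎
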